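\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathcal R}
\newcommand{\hR}{\widehat{\mathcal R}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\EQ}{\mathbb E_{\mathbb Q}}
\newcommand{\EP}{\mathbb E_{\mathbb P}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Var}{Var}

\title{Robust Surrogate Evaluation under Arbitrary Counterfactual Dependence: A Closed-Form Criterion and Uniformly Exact Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent How well a surrogate predicts individual treatment effects depends on a cross-arm coupling that no trial identifies. \citet{liu} proposed to maximize the worst-case explained variation. Their theory covers couplings that are constant in the covariates and bounded away from perfect dependence, and a ridge penalty keeps their confidence bounds a fixed distance apart. We remove these three limitations. Over all covariate-dependent couplings, the worst-case utility given the conditional moments has a closed form, a unique maximizer, and an explicit threshold for positivity. Under covariate shift, we construct a confidence interval for the unpenalized maximin utility $\R^*$ from a single normal quantile. Its coverage converges to the nominal level uniformly over distributions with $\R^*>0$, however small, and it is conservative at $\R^*=0$. Its length has order $\sqrt{\R^*/n}+1/n$, which we prove optimal. Its lower endpoint also certifies the worst-case utility of a transformation learned from the same data. We derive the limit laws of the estimators above, at, and below the threshold, with semiparametric efficiency above it and no interiority condition. The optimal length is also attained for the original constant-coupling target.

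\medskip
\noindent\textbf{Keywords:} Surrogate markers; Maximin utility; Partial identification; Nuclear norm; Uniform inference; Semiparametric efficiency.
\end{abstract}

\section{Introduction}

\subsection{Background}

A surrogate endpoint is useful when the effect of treatment on it says something reliable about the effect on the clinical outcome. At the level of one patient, this is a statement about two potential outcome--surrogate pairs, of which a trial reveals one. Any measure of individual-level surrogacy must therefore either assume a dependence structure between the arms or guard against a range of them.

\citet{liu} took the second route. They select the transformation of the surrogate with the largest worst-case utility, and transport it to a target population in which only covariates are observed. Two questions remain. First, their adversary must use the same residual correlation matrix for every patient. The data cannot check this restriction, and they list its removal as an open problem. Second, their normal approximations concern a ridge-penalized target, and the resulting bounds on the maximin utility itself do not close as the sample grows. This matters most for weak surrogates, whose utility is near zero.

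\subsection{Related literature}

Formal surrogate validation goes back to \citet{prentice}. \citet{alonso} measure the association between individual causal effects and vary the unidentified correlations in a sensitivity analysis. \citet{wang} derive an optimal transformation under working independence of the arms. The closest work is \citet{liu}, from which we take the utility, the sampling design, the parametrization of the coupling, and the use of cross-fitted one-step estimators \citep{dml}. Their criterion is related to the maximin effects of \citet{mb}, whose nonregularity is studied by \citet{guo}.

For a fixed quadratic functional, optimizing over cross-covariances with given marginal covariances yields a nuclear norm \citep{dowson,olkin}, and the bound is attained by elliptical laws of a common type \citep{gelbrich}. \citet{jiang} apply this bound conditionally on covariates and develop efficient inference in the scalar case. Our inner minimization is an instance of the same bound. \citet{ji} and \citet{lin} study the bounds given by conditional optimal transport, which use whole conditional distributions. These papers treat a prespecified functional. Here the functional is itself optimized, and it degenerates at the null transformation.

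The form of our interval also has precedents. Optimizing an estimate penalized by its standard error appears in \citet{maurer}. \citet{duchi} prove that asymptotically equivalent bounds on an optimal value have exact coverage at a fixed distribution with a unique optimizer. \citet{polece} obtain a guarantee for a learned policy from the quantile of the largest studentized error over all policies. In our problem the standard error vanishes at the null and the objective has a kink there, so a fixed-distribution argument gives no uniform guarantee. We show that the pointwise normal quantile is nevertheless correct uniformly.

\subsection{Our contributions}

We first solve the population problem over all measurable couplings, including perfect dependence (Theorem~\ref{thm:pop}). The key facts are that the utility is a quadratic form of rank two, and that its least-favorable coupling always leaves curvature in the transformation. The enlargement is needed: a transformation certified under every constant coupling can be misaligned (Example~\ref{ex}).

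Our main result, Theorem~\ref{thm:main}, gives uniformly exact asymptotic inference for the unpenalized utility, together with a certificate for a learned transformation. It replaces Theorem~3 of \citet{liu}, whose pointwise bounds are at least $\lambda(1+d)$ apart for ridge level $\lambda$ and basis dimension $d$. Theorem~\ref{thm:limit} gives efficient inference for the transformation without the penalty or the interiority condition of their Theorem~4. Theorem~\ref{thm:const} supplies an interval of shrinking length for their own estimand, and Theorem~\ref{thm:lower} shows that the order of both lengths is optimal. All proofs are in the Appendix.

\section{Target estimand and partial identification}

\subsection{Study setup and surrogate utility}

A source trial with law $\mathbb P$ provides $n$ independent copies of $O=(X,A,Y,S)$, consisting of covariates, treatment, outcome and surrogate. Treatment is independent of the covariates and potential outcomes, with known $\pi_a=\mathbb P(A=a)\in(0,1)$. An independent sample of $N$ covariate vectors comes from the target law $\mathbb Q_X$. The potential outcomes have the same conditional law given $X$ in both populations, and $w=d\mathbb Q_X/d\mathbb P_X$.

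Fix a basis $\phi(s)\in\mathbb R^d$. Let $Z^{(a)}=(Y^{(a)},\phi(S^{(a)})^\top)^\top$ and $Z=Z^{(A)}$. Write $m_a(x)$ and $V_a(x)$ for the conditional mean and covariance of $Z^{(a)}$, and put $\delta=m_1-m_0$. With $\Delta_Y=Y^{(1)}-Y^{(0)}$ and $\Delta_\beta=\beta^\top\{\phi(S^{(1)})-\phi(S^{(0)})\}$, the utility of $\beta\in\mathbb R^d$ under a full-data target law $\mathbb Q$ is
\[
\EQ\Delta_Y^2-\EQ(\Delta_Y-\Delta_\beta)^2=2\EQ(\Delta_\beta\Delta_Y)-\EQ\Delta_\beta^2 .
\]
We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Let $e$ be the first coordinate vector of $\mathbb R^{1+d}$, and let $\bar b=(0,b^\top)^\top$ for $b\in\mathbb R^d$.

\subsection{Covariate-dependent couplings}

Every full-data law has $\operatorname{Cov}(Z^{(1)},Z^{(0)}\mid X)=V_1^{1/2}\Gamma(X)V_0^{1/2}$ for some $\Gamma$ with $\|\Gamma(X)\|_\op\le1$. Its utility is
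\begin{equation}\label{eq:util}
\begin{split}
\R(\beta,\Gamma)&=\EQ\big[\langle B(\beta),\delta\delta^\top+V_0+V_1\rangle-2\langle V_1^{1/2}B(\beta)V_0^{1/2},\Gamma\rangle\big]\\
&=2\beta^\top c(\Gamma)-\beta^\top G(\Gamma)\beta,
\end{split}
\end{equation}
where $B(\beta)=e\bar\beta^\top+\bar\beta e^\top-\bar\beta\bar\beta^\top$, $\beta^\top c(\Gamma)=\EQ(\Delta_\beta\Delta_Y)$ and $\beta^\top G(\Gamma)\beta=\EQ\Delta_\beta^2$.

The analyst chooses a measurable function $\rho(x)$ with values in $[\rho_0,1]$, where $\rho_0>0$. Call a measurable $\Gamma(\cdot)$ \emph{admissible} if $\|\Gamma(x)\|_\op\le\rho(x)$ for all $x$. Our targets are
\[
\R(\beta)=\inf_{\Gamma\ \mathrm{admissible}}\R(\beta,\Gamma),\qquad \R^*=\sup_{\beta\in\mathbb R^d}\R(\beta).
\]
The choice $\rho\equiv1$ makes no assumption on the dependence between arms. In comparison, \citet{liu} study $\R^*_{\mathcal G}=\max_\beta\min_{\Gamma\in\mathcal G}\R(\beta,\Gamma)$, where $\mathcal G$ is a compact convex set of constant matrices of norm at most $1-\varepsilon_\Gamma<1$.

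\section{Distributionally robust framework}

\subsection{Closed-form robust evaluation}

\begin{assumption}[Within-arm variation]\label{as:V}
For $a=0,1$, $c_VI\preceq V_a(X)\preceq C_VI$ almost surely, where $c_V>0$. Also $\EQ|\delta|^2<\infty$.
\end{assumption}

It helps to separate the direction of $\beta$ from its size. For $v=(u,\omega)$ with $u\in\mathbb R^d\setminus\{0\}$ and $\omega\in\mathbb R$, set
\[
B_v=\cos\omega\,(e\bar u^\top+\bar ue^\top)-\sin\omega\,\bar u\bar u^\top,\qquad K_v=V_1^{1/2}B_vV_0^{1/2}.
\]
For $\beta\ne0$ we have $B(\beta)=r(\beta)B_{v(\beta)}$, where
\[
r(\beta)=|\beta|\sqrt{1+|\beta|^2},\qquad v(\beta)=(\beta/|\beta|,\arctan|\beta|)\in\mathcal V:=\{|u|=1\}\times[0,\pi/2].
\]
Let $y_a$ and $s_a$ be the conditional standard deviations of $Y^{(a)}$ and $u^\top\phi(S^{(a)})$. Write their conditional correlation as $\cos\theta_a$, with $\theta_a\in(0,\pi)$. The equations
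\begin{equation}\label{eq:pq}
V_a^{1/2}\bar u=s_ap_a,\qquad V_a^{1/2}e=y_a(\cos\theta_a\,p_a+\sin\theta_a\,q_a)
\end{equation}
define orthonormal vectors $p_a,q_a$. Introduce the complex number and the matrix
\begin{align}
\zeta_v&=\cos\omega\,\{s_1y_0\exp(i\theta_0)+s_0y_1\exp(i\theta_1)\}-\sin\omega\,s_0s_1,\label{eq:zeta}\\
\Gamma_v&=\cos\psi\,(p_1p_0^\top-q_1q_0^\top)+\sin\psi\,(p_1q_0^\top+q_1p_0^\top),\qquad\psi=\arg\zeta_v .\nonumber
\end{align}
Both depend on $x$ through $V_0(x)$ and $V_1(x)$. Finally, let
\begin{equation}\label{eq:Lambda}
\Lambda=\max_{|u|=1}\frac{u^\top c(0)}{\EQ\{\rho\,|\zeta_{(u,0)}|\}}\ \ge0,\qquad \gamma=\frac{c_V^3}{16C_V^2}.
\end{equation}

\begin{theorem}[Population solution]\label{thm:pop}
Under Assumption~\ref{as:V}, the following hold.
\begin{enumerate}
\item[(i)] $\R(0)=0$, and for $\beta\ne0$,
\begin{equation}\label{eq:h}
\R(\beta)=r(\beta)h(v(\beta)),\qquad h(v)=\EQ\big[\langle B_v,\delta\delta^\top+V_0+V_1\rangle-2\rho|\zeta_v|\big].
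\end{equation}
The infimum is attained at $\rho\Gamma_{v(\beta)}$. The function $\R$ is concave, and it is infinitely differentiable off the origin.
\item[(ii)] $\R$ has a unique maximizer $\beta^*$. The conditions $\beta^*\ne0$, $\R^*>0$ and $\Lambda>1$ are equivalent.
\item[(iii)] Let $v^*=v(\beta^*)$ if $\Lambda>1$. Otherwise let $v^*=(u^*,0)$, with $u^*$ a maximizer in \eqref{eq:Lambda}. Put $\Gamma^*=\min(\Lambda,1)\rho\Gamma_{v^*}$ and $G^*=G(\Gamma^*)$. Then $G^*\succeq\gamma I$, and for all $\beta$,
\begin{equation}\label{eq:saddle}
\R(\beta)\le\R(\beta,\Gamma^*)=\R^*-(\beta-\beta^*)^\top G^*(\beta-\beta^*).
\end{equation}
\item[(iv)] Suppose that, given $X$, the residuals $V_a^{-1/2}(Z^{(a)}-m_a)$ have the same spherically symmetric law in both arms. Then the couplings in (i) and (iii) are realized by full-data laws with the observed arm-specific conditional distributions.
\end{enumerate}
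\end{theorem}

The search over matrix-valued functions thus reduces to averaging the modulus of one complex number. At $\rho\equiv1$ some admissible couplings can make $G(\Gamma)$ singular. Part (iii) shows that $\Gamma^*$ never does, with a constant that does not involve $d$, so no margin $\varepsilon_\Gamma$ is needed. By (iv), the criterion is sharp for conditionally Gaussian arms and other elliptical arms of a common type. In general it is the best lower bound determined by the first two conditional moments.

\subsection{Counterfactual alignment}

If $\R(\beta)>0$, then $\EQ(\Delta_\beta\Delta_Y)\ge\R(\beta)/2>0$ under every admissible coupling. For $\rho\equiv1$ this includes the true one. A guarantee over constant couplings does not have this consequence.

\begin{example}[Failure of constant couplings]\label{ex}
Let $d=1$, and let $X=\pm1$ with equal probabilities. Take Gaussian arms with $\delta=(17,1)^\top$ and
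\[
V_0^{1/2}=V_1^{1/2}=\begin{pmatrix}7&X\\X&1\end{pmatrix},\qquad\text{so that}\qquad K_{(1,0)}=\begin{pmatrix}14X&8\\8&2X\end{pmatrix}.
\]
Here $c(\Gamma)=17-\EQ\langle K_{(1,0)},\Gamma\rangle$. Since $\|\EQ K_{(1,0)}\|_*=16$, every constant coupling has $c(\Gamma)\ge1$. Hence every choice of $\mathcal G$ gives $\R^*_{\mathcal G}>0$ and selects some $\beta>0$. However, $\|K_{(1,0)}\|_*=20$. The Gaussian law with coupling $0.95\,\Gamma_{(1,0)}(X)$ fits the same observed distributions and has $\EQ(\Delta_\beta\Delta_Y)=-2\beta<0$.
\end{example}

\section{Debiased estimation under covariate shift}

\subsection{An orthogonal score for the worst-case utility}

We debias \eqref{eq:h} directly. Let $\Psi_v(V_0,V_1)=\langle B_v,V_0+V_1\rangle-2\rho|\zeta_v|$, and let the symmetric matrix $D_{a,v}$ be its gradient in $V_a$. With $\varepsilon_a=Z-m_a(X)$, define
\begin{equation}\label{eq:score}
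\begin{split}
f_v(X)&=\delta^\top B_v\delta+\Psi_v(V_0,V_1),\\
\chi_v(O)&=w(X)\sum_{a=0}^1\frac{1(A=a)}{\pi_a}\Big\{2(2a-1)\delta^\top B_v\varepsilon_a+\langle D_{a,v},\varepsilon_a\varepsilon_a^\top-V_a\rangle\Big\}.
\end{split}
\end{equation}
Split each sample into the same fixed number of equal folds. On each fold, compute $\widehat f_v$ and $\widehat\chi_v$ from estimates of $(w,m_a,V_a)$ fitted on the other folds. Writing $\mathbb P_n$ and $\mathbb Q_N$ for the two sample averages, put
\[
\widehat h(v)=\mathbb Q_N\widehat f_v+\mathbb P_n\widehat\chi_v,\qquad
\widehat\sigma_v^2=\mathbb P_n\widehat\chi_v^2+\frac nN\,\mathbb Q_N(\widehat f_v-\mathbb Q_N\widehat f_v)^2 .
\]
Set $\hR(\beta)=r(\beta)\widehat h(v(\beta))$ and $\widehat\sigma(\beta)=r(\beta)\widehat\sigma_{v(\beta)}$, both equal to zero at $\beta=0$.

\subsection{Empirical optimization and confidence bounds}

For $z\in\mathbb R$, let
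\begin{equation}\label{eq:Rz}
\hR_z=\sup_{\beta\in\mathbb R^d}\big\{\hR(\beta)+z\,\widehat\sigma(\beta)/\sqrt n\big\}.
\end{equation}
Let $\hb_z$ be a measurable maximizer, taken to be zero if none exists. The point estimators are $\hR_0$ and $\hb=\hb_0$. For $\alpha\in(0,1)$, with $z$ the $1-\alpha/2$ standard normal quantile, define
\[
L=\hR_{-z},\qquad U=\hR_{z},\qquad \hb_L=\hb_{-z}.
\]
Always $0\le L\le\hR_0\le U$. The construction involves no penalty level, pretest or resampling.

\section{Theoretical properties}

Let $N/n\to\kappa\in(0,\infty)$, with $d$ and $\pi_a$ fixed. Let $\mathcal P$ be a class of pairs $(\mathbb P,\mathbb Q_X)$ on which the assumptions hold with common constants. Write $\sigma_v^2=\EP\chi_v^2+\kappa^{-1}\Var_{\mathbb Q}f_v$.

\begin{assumption}[Moments and overlap]\label{as:mom}
$\EP|Z|^{4+\nu}\le C_Z$ for some $\nu>0$, and $w\le C_w$.
\end{assumption}

\begin{assumption}[Nuisance estimation]\label{as:nuis}
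For each fold and arm, uniformly over $\mathcal P$,
\[
\|\widehat w-w\|_{L_2(\mathbb P)}+\|\widehat m_a-m_a\|_{L_4(\mathbb P)}+\|\widehat V_a-V_a\|_{L_2(\mathbb P)}=o_p(n^{-1/4}).
\]
The function $\widehat w$ is bounded by a constant. The matrix $\widehat V_a$ is symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$.
\end{assumption}

\begin{assumption}[Nondegenerate score]\label{as:var}
$\sigma_{v^*}\ge\sigma_{\min}>0$.
\end{assumption}

Assumptions~\ref{as:mom} and~\ref{as:nuis} are uniform versions of the conditions of \citet{liu}, with the addition that the eigenvalues of $\widehat V_a$ are truncated. Assumption~\ref{as:var} concerns the score after division by $r(\beta)$, so it does not keep $\R^*$ away from zero. It is automatic if one arm is conditionally Gaussian (Appendix~\ref{app:exp}).

\begin{theorem}[Uniformly exact inference for the robust utility]\label{thm:main}
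Suppose Assumptions~\ref{as:V}--\ref{as:var} hold, and let $\mathcal P_+$ be the part of $\mathcal P$ on which $\R^*>0$.
\begin{enumerate}
\item[(i)] Both endpoints are asymptotically exact:
\[
\sup_{\mathcal P_+}\big|\Pr(L>\R^*)-\alpha/2\big|\to0,\qquad
\sup_{\mathcal P_+}\big|\Pr(U<\R^*)-\alpha/2\big|\to0 .
\]
\item[(ii)] The lower endpoint certifies the transformation $\hb_L$:
\[
\liminf_{n\to\infty}\ \inf_{\mathcal P}\ \Pr\{\R(\hb_L)\ge L\}\ge1-\alpha/2 .
\]
In particular, $[L,U]$ has uniform asymptotic coverage at least $1-\alpha/2$ on $\mathcal P\setminus\mathcal P_+$.
\item[(iii)] Uniformly over $\mathcal P$,
\[
U-L=O_p\Big(\sqrt{\R^*/n}+1/n\Big),\qquad |\hb-\beta^*|=O_p(n^{-1/2}),\qquad \R^*-\R(\hb)=O_p(n^{-1}).
\]
\end{enumerate}
\end{theorem}

Near the null, one might expect the maximization over directions in \eqref{eq:Rz} to require a critical value that grows with $d$, as in \citet{davies}. The adversary prevents this. The proof shows that every direction away from a single deterministic one loses utility at first order in $|\beta|$. Sampling noise therefore acts through one scalar score, even when $\beta^*=0$.

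Part (ii) turns population alignment into a guarantee for an estimated transformation. With probability at least $1-\alpha/2-o(1)$, the utility of $\hb_L$ is at least $L\ge0$ under all admissible couplings at once. By (iii), $\Pr(L>0)\to1$ whenever $n\R^*\to\infty$.

For the next result, put $f(\beta)=r(\beta)f_{v(\beta)}$ and $\chi(\beta)=r(\beta)\chi_{v(\beta)}$.

\begin{theorem}[Limit laws and efficiency]\label{thm:limit}
Fix a law satisfying Assumptions~\ref{as:V}--\ref{as:var}.
\begin{enumerate}
\item[(i)] If $\Lambda>1$, then $J=-\nabla^2\R(\beta^*)\succeq2\gamma I$, and
\[
\sqrt n(\hR_0-\R^*)\xrightarrow{d}\mathcal N\big(0,r(\beta^*)^2\sigma_{v^*}^2\big),\qquad
\sqrt n(\hb-\beta^*)\xrightarrow{d}\mathcal N(0,J^{-1}\Omega J^{-1}),
\]
where $\Omega=\Var_{\mathbb P}\nabla\chi(\beta^*)+\kappa^{-1}\Var_{\mathbb Q}\nabla f(\beta^*)$. Both estimators are efficient in the nonparametric two-sample model. The bounds $L,U$ equal the efficient Wald bounds up to $o_p(n^{-1/2})$.
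\item[(ii)] If $\Lambda=1$, then with $g=u^{*\top}G^*u^*$, $W\sim\mathcal N(0,1)$ and $W_+=\max(W,0)$,
\[
\big(n\hR_0,\ \sqrt n\,\hb\big)\xrightarrow{d}\Big(\frac{\sigma_{v^*}^2W_+^2}{4g},\ \frac{\sigma_{v^*}W_+}{2g}\,u^*\Big).
\]
\item[(iii)] If $\Lambda<1$, then $\Pr(\hb=0,\ L=U=0)\to1$.
\end{enumerate}
\end{theorem}

In case (i), the least-favorable coupling lies on the boundary of the ambiguity set at every $x$, and Wald inference for $\beta^*$ is still valid. Case (ii) is a one-dimensional boundary law of the type found by \citet{chernoff}, whatever the value of $d$. At this threshold $\hb$ has negative worst-case utility with limiting probability at least one half. Thus $\hb_L$ is preferable when safety is the aim.

The same scores also improve inference for constant couplings. Let $\vartheta\in\mathbb R^k$ list the entries of $\EQ(\delta\delta^\top+V_0+V_1)$ and $\EQ(V_0^{1/2}\otimes V_1^{1/2})$. For constant $\Gamma$, \eqref{eq:util} reads $\R(\beta,\Gamma)=\ell(\beta,\Gamma)^\top\vartheta$ with a known vector $\ell$. Each entry of $\vartheta$ has the form $\EQ\{\delta^\top B\delta+\Psi(V_0,V_1)\}$, with $B$ symmetric and $\Psi$ smooth. So \eqref{eq:score} gives an estimator $\widehat\vartheta$ and an estimate $\widehat\Sigma$ of its asymptotic covariance. Let $\mathcal C$ be the set of $t$ for which $n(t-\widehat\vartheta)^\top(\widehat\Sigma+I)^{-1}(t-\widehat\vartheta)$ is at most the $1-\alpha$ quantile of the chi-squared law with $k$ degrees of freedom. Define
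\[
L_{\mathcal G}=\sup_\beta\min_{\Gamma\in\mathcal G}\min_{t\in\mathcal C}\ell(\beta,\Gamma)^\top t,\qquad
U_{\mathcal G}=\sup_\beta\min_{\Gamma\in\mathcal G}\max_{t\in\mathcal C}\ell(\beta,\Gamma)^\top t .
\]

\begin{theorem}[Constant couplings]\label{thm:const}
Let $\mathcal G$ be a compact convex set of matrices of operator norm at most $1-\varepsilon_\Gamma<1$. Under Assumptions~\ref{as:V}--\ref{as:nuis}, uniformly over $\mathcal P$,
\[
\Pr(L_{\mathcal G}\le\R^*_{\mathcal G}\le U_{\mathcal G})\ge1-\alpha-o(1),\qquad
U_{\mathcal G}-L_{\mathcal G}=O_p\Big(\sqrt{\R^*_{\mathcal G}/n}+1/n\Big).
\]
\end{theorem}

This projection interval may be conservative, but its length has the right order. To see this, let $\bar\rho=\EQ\rho(X)$. For $\mu\in[0,2]$, let $P_\mu$ have a fixed covariate law $\mathbb P_X=\mathbb Q_X$ and
\[
Z\mid X,A=a\ \sim\ \mathcal N\big(a\,(2\bar\rho+\mu,1,0,\ldots,0)^\top,\ I\big).
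\]
This family satisfies Assumptions~\ref{as:V}--\ref{as:var}, with sample means as the $\widehat m_a$, $\widehat w=1$ and $\widehat V_a=I$.

\begin{theorem}[Optimal length]\label{thm:lower}
Under $P_\mu$, $\mu^2/4\le\R^*\le\mu^2/2$. Let $\alpha<1/2$, and let $I_n$ be any intervals with $\liminf_n\inf_{\mu\in[0,2]}P_\mu(\R^*\in I_n)\ge1-\alpha$. Then
\[
\liminf_{n\to\infty}\ \inf_{\mu\in[0,1]}P_\mu\Big\{\operatorname{length}(I_n)\ge\frac{(1-2\alpha)^2}{4}\Big(\sqrt{\R^*/n}+1/n\Big)\Big\}\ge\frac{1-2\alpha}{2}.
\]
The same holds for $\R^*_{\mathcal G}$ when $\mathcal G$ is the full ball of radius $\rho\equiv1-\varepsilon_\Gamma$.
\end{theorem}

The bound holds at every $\mu\in[0,1]$, and for procedures that know everything except $\mu$. The lengths in Theorems~\ref{thm:main} and~\ref{thm:const} therefore adapt optimally to the strength of the surrogate.

\section{Discussion}

Allowing the coupling to vary freely makes the maximin problem easier as well as safer. The adversary then solves a separate rank-two problem at each covariate value, and the only singularity left is at $\beta=0$. Near that point only one direction competes, which permits exact calibration.

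The results are asymptotic with $d$ fixed, and we report no numerical experiments. Outside the setting of Theorem~\ref{thm:pop}(iv), a criterion based on the full conditional distributions may exceed $\R^*$. In that case $L$ remains a valid lower bound for it, but $U$ need not be an upper bound. The debiased objective \eqref{eq:Rz} need not be concave in finite samples, and our theorems concern its global maximizers. Finally, $\gamma$ does not involve $d$, which suggests studying bases of growing dimension.

\appendix

\section{Proofs for the population problem}

For fixed $V_0,V_1$, define $\gap(v,v')=\|K_v\|_*-\langle K_v,\Gamma_{v'}\rangle$.

\begin{lemma}[Rank-two geometry]\label{lem:geom}
Let $V_0,V_1$ be positive definite.
\begin{enumerate}
\item[(a)] For $u\ne0$ and $\omega\in\mathbb R$, we have $\|\Gamma_v\|_\op=1$ and $\langle K_v,\Gamma_v\rangle=\|K_v\|_*=|\zeta_v|>0$. Both $|\zeta_v|$ and $\Gamma_v$ are infinitely differentiable in $(v,V_0,V_1)$.
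\item[(b)] Let $v=(u,\omega)$ and $v'=(u',\omega')$ lie in $\mathcal V$, with $\omega,\omega'<\pi/2$ and $u\ne u'$. Then $\gap(v,v')>0$.
\item[(c)] If $c_VI\preceq V_a\preceq C_VI$, then for $v\in\mathcal V$, $t\in[0,1]$ and $b\in\mathbb R^d$,
\[
\bar b^\top(V_0+V_1)\bar b-2t\,\bar b^\top V_1^{1/2}\Gamma_vV_0^{1/2}\bar b\ge\gamma|b|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:pq}, $K_v$ and $\Gamma_v$ map $\operatorname{span}(p_0,q_0)$ into $\operatorname{span}(p_1,q_1)$ and vanish on its orthogonal complement. In these bases their matrices are
\[
\begin{pmatrix}\operatorname{Re}\zeta_v&k_0\\k_1&0\end{pmatrix}\quad\text{and}\quad
\begin{pmatrix}\cos\psi&\sin\psi\\\sin\psi&-\cos\psi\end{pmatrix},\qquad k_a=\cos\omega\,s_{1-a}y_a\sin\theta_a .
\]
Here $k_0k_1\ge0$ and $k_0+k_1=\operatorname{Im}\zeta_v$. A $2\times2$ matrix $K$ satisfies $\|K\|_*^2=|K|^2+2|\det K|$, so $\|K_v\|_*=|\zeta_v|$. The second matrix is orthogonal, and its inner product with the first is $|\zeta_v|$. If $\cos\omega\ne0$ then $\operatorname{Im}\zeta_v\ne0$, and otherwise $\operatorname{Re}\zeta_v\ne0$. Smoothness follows because $s_a$, $y_a$, $\sin\theta_a$ and $\zeta_v$ never vanish.

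(b) By (a) and the duality of the nuclear and operator norms, the gap is nonnegative. Suppose it is zero. As $k_0k_1>0$, $K_v$ has exactly two positive singular values. Equality in the duality bound forces $\Gamma_{v'}$ to map the two right singular vectors to the corresponding left ones. Since $|\Gamma_{v'}|^2=2$, it vanishes on their orthogonal complement. The same is true of $\Gamma_v$, so $\Gamma_{v'}=\Gamma_v$.

The range of $\Gamma_v$ is $V_1^{1/2}\operatorname{span}(e,\bar u)$. Comparing ranges gives $u'=\pm u$, hence $u'=-u$. Replacing $u$ by $-u$ reverses $p_a$ and preserves $q_a$. Thus $p_1^\top\Gamma_{v'}q_0=-\sin\arg\zeta_{v'}<0$, whereas $p_1^\top\Gamma_vq_0=\sin\arg\zeta_v>0$. This is a contradiction.

(c) The left side is affine in $t$ and is at least $2c_V|b|^2\ge\gamma|b|^2$ at $t=0$. So take $t=1$. The left side is then the square of a seminorm $[b]$, with $[b]\le2\sqrt{C_V}|b|$.

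We first bound $[u]$. We have $y_a^2\sin^2\theta_a=\min_\tau|V_a^{1/2}(e-\tau\bar u)|^2\ge c_V$, so $\cos\theta_a\le1-c_V/(2C_V)$. On $\mathcal V$, $\zeta_v$ is a nonnegative combination of $\exp(i\theta_0)$, $\exp(i\theta_1)$ and $-1$. Hence $\psi\in[\min_a\theta_a,\pi]$, and
\[
[u]^2=s_0^2+s_1^2-2s_0s_1\cos\psi\ge2s_0s_1(1-\cos\psi)\ge c_V^2/C_V .
\]
For general $b$, put $x_a=V_a^{1/2}\bar b$, and write $\Gamma_vx_0=V_1^{1/2}(\tau\bar u+\tau'e)$. Since $|\Gamma_vx_0|\le|x_0|$,
\[
[b]^2\ge|x_1-\Gamma_vx_0|^2\ge c_V|b-\tau u|^2 .
\]
The triangle inequality now gives $|\tau|c_V/\sqrt{C_V}\le[b]+[b-\tau u]\le3\sqrt{C_V/c_V}\,[b]$. Therefore $|b|\le|\tau|+|b-\tau u|\le4C_Vc_V^{-3/2}[b]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pop}]
An admissible $\Gamma$ satisfies $\langle K_v,\Gamma\rangle\le\rho\|K_v\|_*$ at each $x$, with equality for the measurable choice $\rho\Gamma_v$. With \eqref{eq:util} and Lemma~\ref{lem:geom}(a), this gives \eqref{eq:h}. The function $\R$ is an infimum of concave quadratics. Because $(V_0,V_1)$ ranges over a compact set, $h$ may be differentiated under the expectation any number of times. This proves (i).

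Lemma~\ref{lem:geom}(c) gives $G(t\rho\Gamma_v)\succeq\gamma I$ for $t\in[0,1]$ and $v\in\mathcal V$. In particular $G^*\succeq\gamma I$, and
\begin{equation}\label{eq:infty}
h(u,\pi/2)=-u^\top G(\rho\Gamma_{(u,\pi/2)})u\le-\gamma\qquad(|u|=1).
\end{equation}
By continuity of $h$, $\R(\beta)\to-\infty$ as $|\beta|\to\infty$, so a maximizer exists. Let $H(u)=\EQ(\rho\|K_{(u,0)}\|_*)$, which is positively homogeneous. By concavity, $\R(tu)/t$ increases to $h(u,0)=2\{u^\top c(0)-H(u)\}$ as $t\downarrow0$. Hence $\R^*>0$ exactly when $\Lambda>1$.

Suppose $\Lambda>1$, and let $\beta^*\ne0$ be any maximizer. The function $\R(\cdot,\Gamma^*)-\R(\cdot)$ is nonnegative, and it is zero and differentiable at $\beta^*$. So the quadratic $\R(\cdot,\Gamma^*)$ has value $\R^*$ and gradient $\nabla\R(\beta^*)=0$ there. This is \eqref{eq:saddle}.

Suppose $\Lambda\le1$. The functions
\[
\Lambda H(u)-u^\top c(0)\qquad\text{and}\qquad H(u)-\EQ\{\rho\langle K_{(u,0)},\Gamma_{v^*}\rangle\}
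\]
are nonnegative and vanish at $u^*$, so both have zero gradient there. Subtracting the first from $\Lambda$ times the second gives the linear function $u^\top c(\Gamma^*)$. Hence $c(\Gamma^*)=0$, which is \eqref{eq:saddle} with $\beta^*=0$. In both cases \eqref{eq:saddle} implies uniqueness, proving (ii) and (iii).

For (iv), we realize $t\rho\Gamma_v$ for any $t\in[0,1]$. By Gram--Schmidt, choose a measurable partial isometry $\Gamma^\perp$ from the kernel of $\Gamma_v$ onto the orthogonal complement of its range. Both matrices $\Gamma_v\pm\Gamma^\perp$ are orthogonal. Given $X$, draw the standardized control residual. With probability $t\rho/2$ each, apply one of these matrices to it to get the treated residual. Otherwise draw the treated residual independently. The marginals are correct, and the cross-covariance is $t\rho\Gamma_v$. Finally, draw $S^{(a)}$ from its conditional law given $(X,Z^{(a)})$.
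\end{proof}

\begin{lemma}[First-order loss in other directions]\label{lem:dir}
Under Assumption~\ref{as:V}, for every $\beta\ne0$,
\[
\rho_0\,\EQ\gap(v(\beta),v^*)\le2\|G^*\|_\op|\beta^*|-h(v(\beta)).
\]
\end{lemma}

\begin{proof}
Let $t=\min(\Lambda,1)$ and $v=v(\beta)$. Since $0\le\gap(v,v^*)\le2\|K_v\|_*$,
\[
\R(\beta,\Gamma^*)-\R(\beta)=2r(\beta)\EQ\big[\rho\{(1-t)\|K_v\|_*+t\gap(v,v^*)\}\big]\ge r(\beta)\rho_0\EQ\gap(v,v^*).
\]
Setting $\beta=0$ in \eqref{eq:saddle} gives $\R^*=\beta^{*\top}G^*\beta^*$. Hence $\R(\beta,\Gamma^*)\le2\beta^\top G^*\beta^*\le2r(\beta)\|G^*\|_\op|\beta^*|$. Combine the two bounds and divide by $r(\beta)$.
\end{proof}

\section{Expansion of the debiased criterion}\label{app:exp}

Uniform statements follow once they are proved along an arbitrary sequence of laws in $\mathcal P$. Fix such a sequence and suppress its index. Constants $C$ do not depend on the law. Define
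\[
T_n(v)=\sqrt n\{\widehat h(v)-h(v)\},\qquad T_n^0(v)=\sqrt n\{\mathbb P_n\chi_v+\mathbb Q_Nf_v-h(v)\}
\]
on $\mathcal V^+=\{1/2\le|u|\le2\}\times[-1,2]$, a compact neighborhood of $\mathcal V$.

\begin{lemma}\label{lem:exp}
Under Assumptions~\ref{as:V}--\ref{as:nuis},
\[
\|T_n-T_n^0\|_{C^2(\mathcal V^+)}=o_p(1),\qquad\|T_n^0\|_{C^2(\mathcal V^+)}=O_p(1),\qquad\sup_{\mathcal V}|\widehat\sigma_v-\sigma_v|=o_p(1).
\]
The map $v\mapsto\sigma_v$ is bounded and Lipschitz on $\mathcal V$, with constant $C$. If Assumption~\ref{as:var} also holds, then $W_n:=T_n(v^*)/\sigma_{v^*}\xrightarrow{d}\mathcal N(0,1)$.
\end{lemma}

\begin{proof}
Fix an integer $j>2+(d+1)/2$, and let $\partial$ be any partial derivative in $v$ of order at most $j$, including order zero. The functions $\partial f_v$ and $\partial\chi_v$ have the form \eqref{eq:score}, with $B_v,\Psi_v,D_{a,v}$ replaced by their derivatives. The true and estimated covariances lie in a compact convex set of positive definite matrices. By Lemma~\ref{lem:geom}(a), $\partial\Psi_v$ and its first two derivatives in $(V_0,V_1)$ are bounded on this set, uniformly over $\mathcal V^+$. Condition on the training data of one fold.

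\emph{Bias.} Put $b_a=m_a-\widehat m_a$. Then $\EP(\partial\widehat\chi_v\mid X)=\widehat wE_v$, where
\[
E_v=2\widehat\delta^\top\partial B_v(\delta-\widehat\delta)+\sum_a\langle\partial\widehat D_{a,v},V_a-\widehat V_a+b_ab_a^\top\rangle .
\]
The conditional bias is therefore
\[
\EP\{(\widehat w-w)E_v\}+\EQ(E_v+\partial\widehat f_v-\partial f_v).
\]
H\"older's inequality gives $\sup_v\|E_v\|_{L_2}=o_p(n^{-1/4})$, so the first term is $o_p(n^{-1/2})$. The second integrand equals
\[
-(\delta-\widehat\delta)^\top\partial B_v(\delta-\widehat\delta)+\sum_ab_a^\top\partial\widehat D_{a,v}b_a
\]
minus the first-order Taylor remainder of $\partial\Psi_v$ about $(\widehat V_0,\widehat V_1)$. It is bounded in absolute value by $C\sum_a(|b_a|^2+|\widehat V_a-V_a|^2)$. Since $w\le C_w$, the bias is $o_p(n^{-1/2})$ uniformly in $v$.

\emph{Fluctuation.} Let $F=1+|Z|+|m_0|+|m_1|$, $b=|b_0|+|b_1|$ and $\eta=|\widehat w-w|+\sum_a|\widehat V_a-V_a|$. For all $v\in\mathcal V^+$,
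\begin{equation}\label{eq:env}
\begin{split}
|\partial\chi_v|+|\partial f_v|&\le CF^2,\\
|\partial\widehat\chi_v-\partial\chi_v|+|\partial\widehat f_v-\partial f_v|&\le C(\eta F^2+bF+b^2).
\end{split}
\end{equation}
The function $F^2$ is bounded in $L_{2+\nu/2}$. The function $\eta$ is bounded and is $o_p(1)$ in $L_2$, hence in every $L_q$ with $q<\infty$. By H\"older's inequality, the second bound is $o_p(1)$ in $L_2$. The resulting norm bounds for $f_v$ transfer to $\mathbb Q_X$ because $w\le C_w$.

The Sobolev embedding theorem \citep[Theorem~4.12]{adams} gives $\|T\|_{C^2(\mathcal V^+)}^2\le C\sum_\partial\int_{\mathcal V^+}(\partial T)^2$ for smooth $T$. Apply it to the fold's contribution to $T_n-T_n^0$, centered at its conditional mean. The conditional expectation of the right side is a sum of integrated variances, and is $o_p(1)$ by \eqref{eq:env}. Markov's inequality, the bias bound and summation over folds give the first claim. The same argument applied to the centered process $T_n^0$ gives the second.

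\emph{Variance and normality.} Let $\widetilde\sigma_v$ be $\widehat\sigma_v$ computed with the true nuisance functions. The triangle inequality for empirical $L_2$ norms and \eqref{eq:env} give $\sup_v|\widehat\sigma_v-\widetilde\sigma_v|=o_p(1)$. Likewise $\widetilde\sigma_v$ and $\sigma_v$ are bounded and Lipschitz, with constants $O_p(1)$ and $C$. For fixed $v$, $\widetilde\sigma_v-\sigma_v=o_p(1)$ by the weak law for uniformly integrable arrays. Compactness makes this convergence uniform. The last claim is Lyapunov's theorem for $T_n^0(v^*)$.
\end{proof}

We also verify Assumption~\ref{as:var} when arm $1$, say, is conditionally Gaussian. The norm $\|K_v\|_*=\operatorname{tr}\{(V_0^{1/2}B_vV_1B_vV_0^{1/2})^{1/2}\}$ is nondecreasing in $V_1$, so $D_{1,v}\preceq B_v$. On $\mathcal V$, the least eigenvalue of $B_v$ is $-\{\sin\omega+(1+3\cos^2\omega)^{1/2}\}/2\le-1/2$. The arm-$1$ term in braces in \eqref{eq:score} thus has conditional variance at least $2|V_1^{1/2}D_{1,v}V_1^{1/2}|^2\ge c_V^2/2$. Since $\EP w^2\ge1$, we get $\sigma_v^2\ge c_V^2/2$.

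\section{Proofs of the inferential results}

\begin{lemma}[Localization]\label{lem:loc}
Suppose Assumptions~\ref{as:V}--\ref{as:nuis} hold, and fix $z\in\mathbb R$.
\begin{enumerate}
\item[(a)] The supremum in \eqref{eq:Rz} is attained with probability tending to one. Moreover, $\hb_z-\beta^*=o_p(1)$ and $\hR_z-\R^*=O_p(\sqrt{\R^*/n}+1/n)$.
\item[(b)] For every $\epsilon>0$, $\Pr\{\hb_z\ne0,\ |v(\hb_z)-v^*|>\epsilon\}\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:saddle}, $\gamma|\beta^*|^2\le\R^*$. Also $\R^*\le C$, because a utility is at most $\EQ\Delta_Y^2$. Let $M_n=\sup_{\mathcal V}|T_n(v)+z\widehat\sigma_v|=O_p(1)$. The objective in \eqref{eq:Rz} is continuous and is within $M_nr(\beta)/\sqrt n$ of $\R(\beta)$.

With $t=|\beta-\beta^*|$, we have $r(\beta)\le C|\beta^*|+t+2t^2$ and $\R(\beta)\le\R^*-\gamma t^2$. On the event $M_n\le\gamma\sqrt n/8$, the objective is therefore at most
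\[
\R^*-\gamma t^2/2+C\big(M_n|\beta^*|/\sqrt n+M_n^2/n\big).
\]
At $\beta^*$ it is at least $\R^*-CM_n|\beta^*|/\sqrt n$. All three claims follow.

(b) By passing to subsequences, we may assume that $|\beta^*|$ converges. If the limit is positive, the claim follows from (a) and the continuity of $v(\cdot)$ off the origin.

Suppose $\beta^*\to0$. Work on the event $\hb_z\ne0$, and write $\widehat v=v(\hb_z)$. By (a), the $\omega$-coordinates of $\widehat v$ and $v^*$ both tend to zero. The objective at $\hb_z$ is at least its value $0$ at the origin, so $h(\widehat v)\ge-M_n/\sqrt n$. Since $\|G^*\|_\op\le\EQ|\delta|^2+4C_V\le C$, Lemma~\ref{lem:dir} gives $\EQ\gap(\widehat v,v^*)=o_p(1)$, where the expectation is over $X$ only.

Now consider all $(v,v',V_0,V_1)$ with $v,v'\in\mathcal V$, $\omega,\omega'\le\pi/4$, $|u-u'|\ge\epsilon/2$ and $c_VI\preceq V_a\preceq C_VI$. This set is compact and does not depend on the law. By Lemma~\ref{lem:geom}(a) and (b), the gap has a positive lower bound on it. So the probability that the $u$-coordinates of $\widehat v$ and $v^*$ differ by $\epsilon/2$ or more tends to zero.
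\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix any $z\in\mathbb R$. For $\beta\ne0$, the objective in \eqref{eq:Rz} equals
\[
\R(\beta)+n^{-1/2}r(\beta)\{T_n(v(\beta))+z\widehat\sigma_{v(\beta)}\}.
\]
Evaluate it at $\hb_z$ and at $\beta^*$. By Lemmas~\ref{lem:exp} and~\ref{lem:loc}, with probability tending to one,
\begin{align}
\hR_z-\R(\hb_z)&=n^{-1/2}r(\hb_z)\,\sigma_{v^*}\{W_n+z+o_p(1)\},\label{eq:up}\\
\hR_z-\R^*&\ge n^{-1/2}r(\beta^*)\,\sigma_{v^*}\{W_n+z+o_p(1)\}.\label{eq:low}
\end{align}
These relations hold trivially when $\hb_z=0$ or $\beta^*=0$, respectively. The remainders are inside the braces, so the signs are controlled however small the factors $r$ may be.

Fix $\epsilon>0$. Outside an event of vanishing probability, the following implications hold.
\begin{itemize}
\item If $W_n+z>\epsilon$ and $\R^*>0$, then $\hR_z>\R^*$, by \eqref{eq:low}.
\item If $W_n+z<-\epsilon$, then $\hR_z\le\R(\hb_z)$, by \eqref{eq:up}.
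\item If $W_n+z<-\epsilon$ and $\R^*>0$, then $\hR_z<\R^*$. Indeed, either $\hb_z=0$ and $\hR_z=0$, or \eqref{eq:up} gives $\hR_z<\R(\hb_z)\le\R^*$.
\end{itemize}
Let $n\to\infty$ and then $\epsilon\downarrow0$, and let $W$ be standard normal. Along sequences in $\mathcal P_+$, the first and third implications give
\[
\Pr(\hR_z>\R^*)\to\Pr(W>-z),\qquad\Pr(\hR_z<\R^*)\to\Pr(W<-z).
\]
Along all sequences, the second gives $\liminf\Pr\{\hR_z\le\R(\hb_z)\}\ge\Pr(W<-z)$. Taking $z$ to be plus or minus the $1-\alpha/2$ quantile proves (i) and (ii).

The length bound in (iii) is Lemma~\ref{lem:loc}(a). On a bounded ball, $r(\beta)\le C|\beta|$, $|\nabla r(\beta)|\le C$ and $|\nabla v(\beta)|\le C/|\beta|$ off the origin. Hence the continuous function $\hR-\R=n^{-1/2}r\cdot(T_n\circ v)$ is Lipschitz on the ball, with constant $O_p(n^{-1/2})$. Since $\hb$ is consistent and $\hR(\hb)\ge\hR(\beta^*)$,
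\[
\gamma|\hb-\beta^*|^2\le\R^*-\R(\hb)\le O_p(n^{-1/2})\,|\hb-\beta^*| .
\]
This gives the other two rates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(i) The bound on $J$ follows from \eqref{eq:saddle}. We have $\R(\hb_z)\le\R^*$, and $r(\hb_z)\to r(\beta^*)$ in probability. So \eqref{eq:up} and \eqref{eq:low} give
\[
\sqrt n(\hR_z-\R^*)=r(\beta^*)\sigma_{v^*}(W_n+z)+o_p(1).
\]
This yields the limit of $\hR_0$ and the expansions of $L$ and $U$. Next expand $\nabla\hR(\hb)=0$ about $\beta^*\ne0$. By the $C^2$ bounds of Lemma~\ref{lem:exp} and $\EQ\nabla f(\beta^*)=\nabla\R(\beta^*)=0$,
\[
\hb-\beta^*=J^{-1}\{\mathbb P_n\nabla\chi(\beta^*)+\mathbb Q_N\nabla f(\beta^*)\}+o_p(n^{-1/2}).
\]

For efficiency, multiply the conditional law of $(Y,S)$ given $(X,A)$ by $1+tg_1$, the law $\mathbb Q_X$ by $1+tg_2$, and the law $\mathbb P_X$ by $1+tg_3$. Take each score bounded and centered under the law it perturbs. Such scores are dense in the tangent space. Along this path $m_a$ and $V_a$ are polynomials in $t$ with bounded nonconstant coefficients. Their derivatives at zero are $\EP(\varepsilon_ag_1\mid X,A=a)$ and $\EP\{(\varepsilon_a\varepsilon_a^\top-V_a)g_1\mid X,A=a\}$. Thus the utility is smooth in $(t,\beta)$ near $(0,\beta^*)$, and its derivative in $t$ at zero is
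\[
\EP\{\chi(\beta)g_1\}+\EQ\{f(\beta)g_2\}.
\]
By the envelope and implicit function theorems, the source and target gradients are $(\chi(\beta^*),f(\beta^*)-\R^*)$ for $\R^*$, and $(J^{-1}\nabla\chi(\beta^*),J^{-1}\nabla f(\beta^*))$ for $\beta^*$. The source components have mean zero given $(X,A)$, and the target components are centered. They therefore lie in the tangent space and are the efficient influence functions \citep[Section~25.3]{vdv}. They coincide with the influence functions of the two estimators.

(ii) The function $\omega\mapsto\gap((u^*,\omega),v^*)$ is smooth and nonnegative on $\mathbb R$, and vanishes at $0$. It is therefore $O(\omega^2)$, uniformly in $x$. The identity in the proof of Lemma~\ref{lem:dir} then gives $\R(tu^*)=-gt^2+O(t^3)$ as $t\downarrow0$.

Let $a_n=T_n(v^*)$, $\tau_n=(a_n)_+/(2g)$ and $\widehat\tau=\sqrt n|\hb|=O_p(1)$. Evaluate $\hR$ at $\tau_nu^*/\sqrt n$ for a lower bound. Use \eqref{eq:saddle} and Lemma~\ref{lem:loc}(b) at $\hb$ for an upper bound. This gives
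\[
g\tau_n^2+o_p(1)\le n\hR_0\le a_n\widehat\tau-g\widehat\tau^2+o_p(1)\le g\tau_n^2-g(\widehat\tau-\tau_n)^2+o_p(1).
\]
Hence $n\hR_0=g\tau_n^2+o_p(1)$ and $\widehat\tau=\tau_n+o_p(1)$. By Lemma~\ref{lem:loc}(b), $\sqrt n\,\hb=\tau_nu^*+o_p(1)$. Finally, $a_n\xrightarrow{d}\sigma_{v^*}W$.

(iii) Here $h$ is negative on all of $\mathcal V$. This follows from $\Lambda<1$ at $\omega=0$, from \eqref{eq:saddle} for $0<\omega<\pi/2$, and from \eqref{eq:infty} at $\omega=\pi/2$. By compactness and Lemma~\ref{lem:exp}, $\widehat h(v)+z\widehat\sigma_v/\sqrt n<0$ throughout $\mathcal V$ with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
The proof of Lemma~\ref{lem:exp} applies to every linear combination of the entries of $\vartheta$. Along a subsequence on which the score covariance converges to some $\Sigma$, it gives $\sqrt n(\widehat\vartheta-\vartheta)\xrightarrow{d}\mathcal N(0,\Sigma)$ and $\widehat\Sigma\to\Sigma$ in probability. The quadratic form defining $\mathcal C$, evaluated at $\vartheta$, then has a limit that is stochastically no larger than chi-squared with $k$ degrees of freedom. So $\liminf\Pr(\vartheta\in\mathcal C)\ge1-\alpha$. On this event $L_{\mathcal G}\le\R^*_{\mathcal G}\le U_{\mathcal G}$.

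We have $|\ell(\beta,\Gamma)|\le Cr(\beta)$ and $\sup_{t\in\mathcal C}|t-\vartheta|=O_p(n^{-1/2})$. Both objectives are thus within $O_p(n^{-1/2})r(\beta)$ of $\R_{\mathcal G}(\beta)=\min_{\Gamma\in\mathcal G}\R(\beta,\Gamma)$, uniformly in $\beta$. Also $G(\Gamma)\succeq2\varepsilon_\Gamma c_VI$ on $\mathcal G$. So $\R_{\mathcal G}$ is strongly concave, and $\R^*_{\mathcal G}-\R_{\mathcal G}(\beta)\ge2\varepsilon_\Gamma c_V|\beta-\beta^*_{\mathcal G}|^2$, where $\beta^*_{\mathcal G}$ is its maximizer. With these two bounds, the proof of Lemma~\ref{lem:loc}(a) gives the length.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Under $P_\mu$, formula \eqref{eq:h} becomes
\[
\R(\beta)=2(2\bar\rho+\mu)\beta_1-\beta_1^2-2|\beta|^2-2\bar\rho|\beta|\sqrt{4+|\beta|^2}.
\]
This is at most $2\mu|\beta|-2|\beta|^2$, so $\R^*(\mu)\le\mu^2/2$. At $\beta=(\mu/4,0,\ldots,0)^\top$ it is at least $5\mu^2/16-\mu^3/128\ge\mu^2/4$.

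As a supremum of affine functions, $\R^*(\mu)$ is convex, and $\R^*(0)=0$. Put $t_0=1-2\alpha$ and $t=t_0/\sqrt n$. For $\mu\in[0,1]$,
\[
\R^*(\mu+t)-\R^*(\mu)\ge\frac{t\,\R^*(\mu+t)}{\mu+t}\ge\frac{t(\mu+t)}4\ge\frac{t_0^2}{4}\Big(\sqrt{\R^*(\mu)/n}+1/n\Big).
\]
The Kullback--Leibler divergence between the laws of the data under $\mu$ and $\mu+t$ is $n\pi_1t^2/2\le t_0^2/2$. By Pinsker's inequality, their total variation distance is at most $t_0/2$. Under $P_\mu$, the interval therefore contains both $\R^*(\mu)$ and $\R^*(\mu+t)$ with probability at least $1-2\alpha-t_0/2-o(1)=t_0/2-o(1)$, uniformly in $\mu$. This proves the bound.

When $\rho\equiv1-\varepsilon_\Gamma$, the minimizing coupling $\rho\Gamma_{v(\beta)}$ is constant in this family. So $\R^*_{\mathcal G}=\R^*$ for the full ball.
\end{proof}

\end{document}
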